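# A Short Proof of the Convergence of Improved Iterative Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the Improved Iterative Scaling algorithm of Della Pietra, Della Pietra and Lafferty converges to the maximum likelihood, maximum entropy distribution. Substituting the update equations into the change in log-likelihood bounds it below by a sum of squares, which measures how far the model is from satisfying the constraints. Convergence and the duality theorem then follow together. The proof uses no auxiliary functions and no derivatives, and it covers infinite weights and limits outside the exponential family without a separate argument.

## 1. Introduction

In this paper we give a new proof of the main theorem of [7]. The theorem concerns Improved Iterative Scaling, an algorithm that fits the weights of an exponential model with non-negative features. It says that the iterates converge, and that their limit solves both a maximum likelihood problem and a maximum entropy problem.

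To see what a proof must allow for, consider a single vertex colored red or blue, with a uniform initial model and one feature, the indicator of red. If all of the training samples are blue, the first step sets the weight of the feature to $-\infty$. If they are all red, every step is finite, but after $k$ steps blue has probability $1/(k+2)$ and the weight tends to $+\infty$. In neither case does the limit belong to the exponential family.

The proof in [7] has three stages. Duality is established first, by minimizing over the closure of the family and differentiating at the minimum. Next comes a convergence theorem for algorithms that maximize an auxiliary function tangent to the likelihood. This theorem is then extended to infinite weights and applied. The later complete proofs that we know of also rest on an auxiliary function and a separately established duality theorem.

We replace these stages by one inequality. If a step of the algorithm takes $q$ to $q'$, and $M$ bounds the sum of the features, then

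$$D(\tilde p\,\|\,q)-D(\tilde p\,\|\,q')\;\ge\;\frac1M\sum_i\Big(\sqrt{\tilde p[f_i]}-\sqrt{q[f_i]}\Big)^2 .$$

The left side telescopes, so the constraints hold in the limit. The algorithm therefore produces the distribution whose existence is the substance of the duality theorem. This is the plan that Darroch and Ratcliff [6] followed for features with constant sum. Our contribution is a short calculation that makes it work without that restriction.

Section 2 states the algorithm and the theorem, and Section 3 contains the whole proof. Section 4 compares it with earlier arguments and records two consequences.

## 2. The Estimation Problem

*2.1 Notation.* Let $\Omega$ be a finite set and $\Delta$ the simplex of probability distributions on it. We write $p[h]=\sum_\omega p(\omega)h(\omega)$, and we use the conventions $0\log 0=0$ and $0^0=1$. The divergence

$$D(p\,\|\,q)=\sum_{\omega:\,p(\omega)>0}p(\omega)\log\frac{p(\omega)}{q(\omega)}$$

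takes values in $[0,\infty]$ and vanishes only when $p=q$. It is finite exactly when $p\ll q$, that is, when $q$ is positive on the support of $p$. The formula shows that for fixed $p$ it is a continuous function of $q$ with values in $[0,\infty]$.

Fix distributions $\tilde p\ll q_0$ and non-negative features $f=(f_1,\dots,f_n)$. Put $f_\#=\sum_i f_i$, and let $M>0$ be an upper bound for $f_\#$. Define

$$\mathcal P=\{p\in\Delta:\ p[f]=\tilde p[f]\},\qquad 
\mathcal Q=\Big\{\frac{q_0\,e^{\lambda\cdot f}}{q_0[e^{\lambda\cdot f}]}:\ \lambda\in\mathbf R^n\Big\},$$

and let $\bar{\mathcal Q}$ be the closure of $\mathcal Q$ in $\Delta$.

*2.2 The algorithm.* We describe the update by the multipliers $\beta_i=e^{\gamma_i}$, so that the weight $\gamma_i=-\infty$ of [7] becomes the ordinary number $\beta_i=0$.

**Improved Iterative Scaling.** *Start from $q^{(0)}=q_0$. Given $q=q^{(k)}$:*

(1) *For each $i$, find $\beta_i\in[0,\infty)$ with*

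$$q\big[f_i\,\beta_i^{f_\#}\big]=\tilde p[f_i]. \tag{2.1}$$

(2) *Set $q^{(k+1)}=q'$, where*

$$q'=\frac{g\,q}{q[g]},\qquad g=\prod_i\beta_i^{f_i}. \tag{2.2}$$

The following statement combines the convergence theorem and the duality theorem, Propositions 4.1 and 4.2 of [7].

**Proposition 2.1.** *The sequence $q^{(k)}$ is well defined and converges to a distribution $q_\star$, and $D(\tilde p\,\|\,q^{(k)})$ decreases monotonically to $D(\tilde p\,\|\,q_\star)$. The limit has the following properties, and no other distribution has any one of them:*

(1) $q_\star\in\mathcal P\cap\bar{\mathcal Q}$;

(2) $D(p\,\|\,q)=D(p\,\|\,q_\star)+D(q_\star\,\|\,q)$ *for all $p\in\mathcal P$ and $q\in\bar{\mathcal Q}$;*

(3) $q_\star$ *minimizes $D(\tilde p\,\|\,q)$ over $q\in\bar{\mathcal Q}$;*

(4) $q_\star$ *minimizes $D(p\,\|\,q_0)$ over $p\in\mathcal P$.*

## 3. Convergence and Duality

*3.1 A single step.* We first check that the update makes sense.

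**Lemma 3.1.** *Suppose that $q\in\bar{\mathcal Q}$ and $\tilde p\ll q$. Then (2.1) and (2.2) determine a unique distribution $q'$, and again $q'\in\bar{\mathcal Q}$ and $\tilde p\ll q'$.*

*Proof.* If $q[f_i]>0$, the left side of (2.1) increases continuously and strictly from $0$ to $\infty$ with $\beta_i$, so there is exactly one solution. If $q[f_i]=0$, both sides vanish and the choice of $\beta_i$ does not affect $gq$.

If $\beta_i=0$ then $\tilde p[f_i]=0$, so $f_i$ vanishes on the support of $\tilde p$. Hence $g>0$ on that support, which gives $q[g]>0$ and $\tilde p\ll q'$. Finally, the map $(\beta,q)\mapsto q'$ given by (2.2) is continuous wherever $q[g]>0$, and it sends $(0,\infty)^n\times\mathcal Q$ into $\mathcal Q$. Thus $q'\in\bar{\mathcal Q}$. □

The main step is the next lemma.

**Lemma 3.2.** *For $q$ and $q'$ as in Lemma 3.1,*

$$D(\tilde p\,\|\,q)-D(\tilde p\,\|\,q')\;\ge\;\frac1M\sum_i\Big(\sqrt{\tilde p[f_i]}-\sqrt{q[f_i]}\Big)^2. \tag{3.1}$$

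*Proof.* The left side equals $\tilde p[\log g]-\log q[g]$. Define functions on $\Omega$ by $t_i=\beta_i^{f_\#}$ and $w_i=f_i/f_\#$, with $w_i=0$ where $f_\#=0$. Then $g=\prod_i t_i^{w_i}$ and $\sum_i w_i\le1$, and equation (2.1) reads $\tilde p[f_i]=q[f_it_i]$. Substituting this equation gives

$$\tilde p[\log g]=\sum_i\tilde p[f_i]\log\beta_i=\sum_i q[w_i\,t_i\log t_i]\;\ge\;\sum_i q\big[w_i\,(2t_i-2\sqrt{t_i})\big]. \tag{3.2}$$

Terms with $\beta_i=0$ vanish throughout, and the inequality is $\log x\le x-1$ at $x=t_i^{-1/2}$. Using $\log x\le x-1$ once more, and then the weighted arithmetic-geometric mean inequality, we also have

$$\log q[g]\;\le\;q[g-1]\;\le\;\sum_i q\big[w_i\,(t_i-1)\big]. \tag{3.3}$$

Subtracting (3.3) from (3.2) completes the square. Since $w_i\ge f_i/M$, we obtain

$$\tilde p[\log g]-\log q[g]\;\ge\;\sum_i q\big[w_i(\sqrt{t_i}-1)^2\big]\;\ge\;\frac1M\sum_i\Big(\tilde p[f_i]-2\,q[f_i\sqrt{t_i}]+q[f_i]\Big).$$

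By the Cauchy-Schwarz inequality, $q[f_i\sqrt{t_i}]^2\le q[f_it_i]\,q[f_i]=\tilde p[f_i]\,q[f_i]$, and (3.1) follows. □

*3.2 The limit.* It remains to sum (3.1) and identify the cluster points.

*Proof of Proposition 2.1.* By the lemmas, the iterates are well defined and lie in $\bar{\mathcal Q}$. The numbers $D(\tilde p\,\|\,q^{(k)})$ are finite, non-negative and non-increasing, so their successive differences tend to zero. By (3.1), $q^{(k)}[f]\to\tilde p[f]$. Let $q_\star$ be any cluster point of the sequence in the compact set $\Delta$. Then $q_\star$ satisfies (1).

We claim that for $p\in\mathcal P$ and $q,r\in\bar{\mathcal Q}$,

$$D(p\,\|\,q)+D(q_\star\,\|\,r)=D(p\,\|\,r)+D(q_\star\,\|\,q). \tag{3.4}$$

Both sides are continuous in $(q,r)$ with values in $[0,\infty]$, so we may assume that $q,r\in\mathcal Q$. Then $q$ and $r$ have the same support as $q_0$. If $p\not\ll q_0$, both sides are infinite. Otherwise all four terms are finite, because $q_\star\in\bar{\mathcal Q}$ implies $q_\star\ll q_0$, and the two sides differ by $p[\log(r/q)]-q_\star[\log(r/q)]$. This is zero, since $\log(r/q)$ is an affine function of $f$ on the support of $q_0$ and $p[f]=q_\star[f]$.

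Taking $r=q_\star$ in (3.4) gives (2). In particular,

$$D(\tilde p\,\|\,q)=D(\tilde p\,\|\,q_\star)+D(q_\star\,\|\,q),\qquad D(p\,\|\,q_0)=D(p\,\|\,q_\star)+D(q_\star\,\|\,q_0).$$

The constant terms $D(\tilde p\,\|\,q_\star)$ and $D(q_\star\,\|\,q_0)$ are finite, as their sum is $D(\tilde p\,\|\,q_0)$. So $q_\star$ is the unique minimizer in (3) and in (4). Since it was an arbitrary cluster point, $q^{(k)}\to q_\star$, and by continuity $D(\tilde p\,\|\,q^{(k)})\to D(\tilde p\,\|\,q_\star)$.

Finally, if a distribution $m$ satisfies (1), put $p=q=m$ in (2). If $m$ satisfies (2), put $p=q=q_\star$ in the identity for $m$. Either way $D(m\,\|\,q_\star)+D(q_\star\,\|\,m)=0$, so $m=q_\star$. □

## 4. Relations to Other Proofs and Extensions

*4.1 Auxiliary functions.* Two ingredients above are taken from [7]. Estimate (3.3) is the one used there to build the auxiliary function. Identity (3.4) is a rearrangement of the four-term identity used there to derive the Pythagorean property, which goes back to Csiszár [3].

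The difference lies in the use of the update equation. In [7] it is a first-order condition, which shows that the step maximizes the auxiliary function. One must then pass to a cluster point and differentiate to recover the constraints. In (3.2) the equation is simply substituted, and the constraints appear in the resulting bound. This removes the maximization, the tangency argument, the extension to infinite weights, and the separate proof that $\mathcal P\cap\bar{\mathcal Q}$ is nonempty.

Collins, Schapire and Singer [2] carry the auxiliary function method over to boosting and logistic regression, and also apply it to Generalized Iterative Scaling, quoting the duality theorem. A sum of squared differences of square roots measures the progress of their parallel boosting update, and is a precedent for the form of (3.1). Berger [1] gives a simple derivation of the update and of its monotonicity. Huang, Hsieh, Chang and Lin [8] and She and Tang [9] study iterative scaling within general frameworks of surrogate minimization.

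*4.2 The Darroch-Ratcliff procedure.* When $f_\#\equiv1$, the multipliers are $\beta_i=\tilde p[f_i]/q[f_i]$, and the improvement in one step is at least the divergence between the probability vectors $\tilde p[f]$ and $q[f]$. Telescoping this bound is the classical argument of [6]; see also [5], and [4] for a proof by alternating projections.

Those proofs do not cover the present algorithm, since adding a slack feature to make $f_\#$ constant changes the iterates. Lemma 3.2 supplies the missing bound without requiring a formula for the multipliers.

*4.3 Extensions.* The duality theorem holds for features of either sign. Adding a constant to a feature changes neither $\mathcal P$ nor $\mathcal Q$, so the existence and uniqueness of a distribution with properties (1)–(4) reduce to the non-negative case.

The proof also gives a rate for the constraints. Summing (3.1) and applying property (2) yields

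$$\sum_{k\ge0}\sum_i\Big(\sqrt{\tilde p[f_i]}-\sqrt{q^{(k)}[f_i]}\Big)^2\;\le\;M\,D(q_\star\,\|\,q_0).$$

When $q_0$ is uniform, one of the first $K$ iterates therefore has inner sum at most $M\log|\Omega|/K$, whether or not the optimal weights are finite.
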